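# AN ALGORITHM FOR THE ABSOLUTE VALUE EQUATION WHOSE RUNNING TIME IS GOVERNED BY A TROPICAL RANK

Claude

*Autonomous unpublished manuscript*

**Abstract.** For rational data $A$, $B\ne0$, $b$ of bit length $\ell$, a deterministic algorithm is described which returns, in $(\kappa\ell)^{O(\tau)}$ bit operations, either a solution of $Ax+B|x|=b$ or a singular matrix $S$ with $|S-A|\le|B|$. Here $\kappa$ is the ratio of the largest to the smallest nonzero modulus of an entry of $B$, and $\tau$ is the largest order of a submatrix of $B$ that can be permuted to triangular form with nonzero diagonal. More generally, $\tau$ may be the tropical rank of any given matrix $W$ with $W\le|B|\le\kappa W$. Nothing is assumed about $A$ or $b$. In particular, the time is polynomial if $\kappa$ is polynomially bounded and each column of $B$ has a bounded number of zeros. Conversely, the $P$-matrix linear complementarity problem of order $r$ reduces to the equation with any prescribed $B$ containing such a triangular submatrix of order $r$.

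## 1. Introduction

This paper deals with the absolute value equation

$$Ax+B|x|=b \tag{1.1}$$

with square matrices $A,B$ of order $n$. Rohn [14, Theorem 3.1] proved that his sign accord algorithm, which goes back to [13], always ends with a solution of (1.1) or with the conclusion that some singular matrix $S$ satisfies

$$|S-A|\le|B|. \tag{1.2}$$

A later version [15] constructs $S$ in all cases. The proof allows $2^n-1$ sign changes, and Chen and Xia [4] gave examples requiring $2^{n-1}-1$ of them.

No polynomial algorithm is known for this task, since for $B=I$ it contains the $P$-matrix linear complementarity problem ($P$-LCP). Exponential bounds with smaller bases were obtained for the latter problem by Szabó and Welzl [18] and by Fearnley, Gordon, Mehta and Savani [7]. Polynomial bounds are known under conditions linking $A$ with $B$, such as $\|A^{-1}B\|_\infty\le c$ for a fixed $c<1$ [4]; see also the survey [8]. Interior point methods are polynomial in the input length and the handicap of the associated complementarity matrix (Kojima, Megiddo, Noma and Yoshise [9]). E.-Nagy and Végh [6] replaced the handicap by its best value under rescaling, and Ma, Végh and Vladu [10] reduced the dependence to a square root. These quantities depend on $A$, and they are unbounded already for $P$-matrices of order 3 [6, Proposition 1.6].

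Our main result (Theorem 3.1) is a bound whose parameters are determined by $B$ alone. For rational data of bit length $\ell$, Rohn's alternative can be resolved constructively in time $(\kappa\ell)^{O(\tau)}$, provided that we are given a matrix of tropical rank $\tau$ which approximates $|B|$ entrywise within a factor $\kappa$. A multiple of the zero pattern of $B$ can always serve as this matrix (Corollary 4.1). For example, the time is polynomial for all $A$ and $b$ if $B$ is an arbitrary $\pm1$-matrix, or such a matrix with its diagonal replaced by zeros. We are not aware of an earlier polynomial bound even in these two cases. Deciding whether (1.2) has a singular solution is NP-hard already when all entries of $B$ equal one [12].

Section 2 collects the tools, Section 3 contains the algorithm and its proof, and Section 4 gives consequences. We do not improve the worst case over all $B$. Section 5 shows that removing either parameter from the bound would put $P$-LCP into polynomial time.

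Our notation follows [14]. Inequalities, absolute values and maxima of vectors and matrices are taken entrywise. We write $I$ for the identity matrix, $e$ for the vector of ones, and $T_y$ for the diagonal matrix with diagonal $y$. We put $\operatorname{sgn}t=1$ for $t\ge0$ and $\operatorname{sgn}t=-1$ otherwise, and apply this entrywise to vectors. The symbol $\|\cdot\|$ stands for the maximum norm and the matrix norm induced by it. The interval matrix $[A-|B|,A+|B|]$ is *regular* if no singular matrix satisfies (1.2).

## 2. Auxiliary results

We begin with three ways of obtaining a singular matrix. The first is [14, Corollary 2.3].

PROPOSITION 2.1. *Let $D\ge0$, $x\ne0$ and $|Ax|\le D|x|$. Put $z=\operatorname{sgn}x$ and $y_i=(Ax)_i/(D|x|)_i$, with $y_i=1$ if the denominator vanishes. Then $S=A-T_yDT_z$ satisfies $Sx=0$ and $|S-A|\le D$.*

PROPOSITION 2.2. *Let $A,B$ be integer matrices, and let $d$ be a rational vector with $|d|\le e$ and $|\det(A+BT_d)|<1$. Then a singular matrix satisfying (1.2) can be found in polynomial time.*

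*Proof.* We may assume that the determinant is nonzero. Choose the sign in $p(d)=\pm\det(A+BT_d)$ so that $0<p(d)<1$ at the given point. The function $p$ is affine in each variable. Move $d_1,\dots,d_n$ in turn to an endpoint of $[-1,1]$ without increasing $p$. The final value is an integer less than one, hence nonpositive. So $p$ vanishes during one of the moves, at a point found by linear interpolation. $\square$

The next proposition is a constructive form, with weaker constants, of Rump's bound for cycle products in terms of the sign-real spectral radius [16]. The choice of signs in its proof is Bang's [1].

PROPOSITION 2.3. *Let $S$ be a nonsingular rational matrix, let $D\ge0$ be rational, and put $H=D|S^{-1}|$. In polynomial time one can find either*

(i) *a vector $x\ne0$ with $|Sx|\le D|x|$, or*

(ii) *a vector $g$ with $e\le g\le\max(1,\|H\|)^n e$ and $Hg\le2n^3g$.*

*Proof.* Put $C=H/(2n^2)$, and consider the digraph having an arc $(i,j)$ of weight $C_{ij}$ whenever $C_{ij}>0$. Apply the Bellman–Ford algorithm with products in place of sums. If no cycle has product greater than one, we obtain for each $i$ the largest product $g_i$ along a path starting at $i$, the empty path having product one. Then $C_{ij}g_j\le g_i$ for all $i,j$, and (ii) holds.

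Otherwise we obtain a simple cycle $i_1,\dots,i_r,i_{r+1}=i_1$ with product greater than one. Put $v_{i_1}=1$, then $v_{i_h}=C_{i_hi_{h+1}}v_{i_{h+1}}$ for $h=r,\dots,2$, and $v_i=0$ off the cycle. Thus $0\ne v\ge0$ and $Cv\ge v$.

Let $G=S^{-1}T_v$. For each nonzero row $j$ of $G$, let $\gamma_j$ be the largest modulus of its entries, and let $u_j^T$ be this row divided by $\gamma_j$. Consider the vectors $p=\sum_j\varepsilon_ju_j$ with $\varepsilon_j=\pm1$. They satisfy $\|p\|\le n$ and $p^Tp\le n^3$. If $\varepsilon_ju_j^Tp<1/2$, then reversing $\varepsilon_j$ increases $p^Tp$ by

$$4u_j^Tu_j-4\varepsilon_ju_j^Tp>2.$$

After at most $n^3$ reversals we therefore have $|u_j^Tp|\ge1/2$ for all these $j$. The vector $x=Gp/n$ then satisfies $|Sx|\le v$ and

$$|x_j|\ge\frac{\gamma_j}{2n}\ge\frac{(|S^{-1}|v)_j}{2n^2}.$$

For the zero rows of $G$ the last expression vanishes. Hence $D|x|\ge Cv\ge v\ge|Sx|$, and $x\ne0$ because $v\ne0$. $\square$

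**Definition.** The *tropical rank* $\tau(W)$ of a nonzero matrix $W\ge0$ is the largest $r$ such that $W$ has an $r\times r$ submatrix $V$ in which one of the $r!$ products $V_{1\pi(1)}\cdots V_{r\pi(r)}$ is positive and strictly greater than all the others.

This is the multiplicative form of the notion studied by Develin, Santos and Sturmfels [5]. It is unaffected by positive scaling of rows and columns. If we delete from $V$ a row together with the column assigned to it by the best permutation, the remaining matrix again has a unique largest product. Hence $\tau(W)$ can be found by inspecting the submatrices of order at most $\tau(W)+1$.

Suppose that $W$ has no zero column. For $v>0$ and a set $J$ of rows containing a nonzero entry of every column, define $\mu_J(v)>0$ by

$$\mu_J(v)_j=\min\{v_i/W_{ij}\mid i\in J,\ W_{ij}>0\}\qquad(j=1,\dots,n).$$

If $J$ consists of all rows, we write $\mu(v)$. Part (i) below is a form of the tropical Carathéodory theorem.

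PROPOSITION 2.4. *Let $W\ge0$ have no zero column, and let $v>0$.*

(i) *There is a set $J$ of at most $\tau(W)$ rows with $\mu(v)=\mu_J(v)$.*

(ii) *If $X\ge0$ and $WXv\le\gamma v$, then $XW\mu(v)\le n\gamma\,\mu(v)$.*

*Proof.* (i) The number $1/\mu(v)_j$ is the maximum of the $j$th column of $T_v^{-1}W$. Take an inclusion-minimal set $J$ of rows in which all the column maxima are attained. For each $i\in J$ there is a column $j(i)$ whose maximum is attained in row $i$ and in no other row from $J$. These columns are distinct. In the submatrix formed by them and by the rows from $J$, the assignment $i\mapsto j(i)$ gives the unique largest product, which is positive. So $J$ has at most $\tau(W)$ elements.

(ii) We have $W_{ij}\mu(v)_j\le v_i$ for all $i,j$, hence $W\mu(v)\le nv$. Also $W_{ij}(Xv)_j\le\gamma v_i$ for all $i,j$, hence $Xv\le\gamma\mu(v)$. The two inequalities together give the assertion. $\square$

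We shall approximate $|t|$ by a piecewise linear function. Let $N\ge2$ and $K\ge N+1$ be integers, and let $q=1+1/N$. For integers $-K\le i\le K$ and for $\alpha>0$ put

$$\delta_i=(\operatorname{sgn}i)(1-q^{-|i|}),\qquad \varphi(t,\alpha)=\max_{-K\le i\le K}(\delta_it-|i|\alpha).$$

An index attaining the maximum is called *active* at $(t,\alpha)$.

PROPOSITION 2.5. *The function $\varphi$ has the following properties.*

(i) *We have $0\le|t|-\varphi(t,\alpha)\le q^{-K}|t|+K\alpha$ and $|\varphi(t,\alpha)-\varphi(t,\alpha')|\le K|\alpha-\alpha'|$. The index $0$ is active if $|t|\le N\alpha$.*

(ii) *If $|i'-i|\le N$, then $|\delta_{i'}-\delta_i|\le3|i'-i|\,q^{-|i|}/N$.*

(iii) *Let $R$ be an integer with $2\le R\le N/2$. Let $i$ be active at $(t,\alpha)$ and $i'$ at $(t',\alpha')$, where $|\alpha'-\alpha|\le\alpha/K$ and $|t'-t|\le R\alpha q^{|i|}$. Then $|i'-i|\le3R$.*

*Proof.* For $0\le i<K$ we have $\delta_{i+1}-\delta_i=q^{-i-1}/N$, so the lines with indices $i$ and $i+1$ meet at $t=N\alpha q^{i+1}$. These points increase with $i$, and the situation for negative indices is symmetric. Therefore $i$ is active if and only if

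$$(\operatorname{sgn}i)\,t\ge N\alpha q^{|i|}\ \text{ when } i\ne0,\qquad |t|\le N\alpha q^{|i|+1}\ \text{ when } |i|<K. \tag{2.1}$$

(i) The first estimate follows from $|\delta_i|\le1$ and from the choice $i=K\operatorname{sgn}t$. The second holds for each line separately, hence for their maximum. The last statement follows from (2.1).

(ii) Consecutive slopes satisfy $|\delta_{h+1}-\delta_h|\le q^{-|h|}/N$. For $h$ between $i$ and $i'$ we have $q^{-|h|}\le q^Nq^{-|i|}\le3q^{-|i|}$. Summation gives the result.

(iii) Since $K\ge N+1$, both $\alpha/\alpha'$ and $\alpha'/\alpha$ are at most $q$. Put $r=|i|$ and $r'=|i'|$. If $i\ne0$, then $(\operatorname{sgn}i)t'\ge(N-R)\alpha q^r>0$. Thus $i$ and $i'$ cannot have opposite signs, and $|i'-i|=|r'-r|$.

If $r'>r$, then (2.1) gives $N\alpha'q^{r'}\le|t'|\le(N+1+R)\alpha q^r$, so that

$$q^{r'-r-1}\le1+(R+1)/N\le q^{R+1}.$$

If $r'<r$, it gives $(N-R)\alpha q^r\le|t'|\le N\alpha'q^{r'+1}$, so that

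$$q^{r-r'-2}\le N/(N-R)\le1+2R/N\le q^{2R}.$$

In both cases $|r'-r|\le2R+2\le3R$. $\square$

The last tool is Browder's parametric fixed point theorem [2]; see also [17, Theorem 1.1].

PROPOSITION 2.6. *Let $V\subset\mathbb R^n$ be a compact cube, and let $F:[t_0,t_1]\times V\to V$ be continuous. Then $\{(t,v)\mid F(t,v)=v\}$ has a connected subset whose projection to the first coordinate is $[t_0,t_1]$.*

## 3. The slope accord algorithm

We can now state the main result.

THEOREM 3.1. *Let $A,B,W\in\mathbb Q^{n\times n}$ and $b\in\mathbb Q^n$ have total bit length $\ell$. Let $W\ne0$, and let $\kappa$ be a positive integer with $|B|\le\kappa W$. Then the slope accord algorithm (Fig. 3.1) returns, in $(\kappa\ell)^{O(\tau(W))}$ bit operations, either a solution of (1.1) or a singular matrix $S$ with*

$$|S-A|\le\max(|B|,W). \tag{3.1}$$

*In particular, if $W\le|B|\le\kappa W$, the returned matrix satisfies (1.2).*

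**Comment 1.** We replace $|x_j|$ by $\varphi(x_j,\nu_j)$ and try to pass from a large vector $\nu$ of smoothing parameters to a small one by Newton's method. Smoothing and Newton steps are familiar for (1.1), see [3], [11], and weights derived from Rump's theorem were used to analyze Newton steps in [10]. The difficulty is that the steps are guaranteed to work only if the proportions of $\nu$ suit the current Jacobian, which itself depends on $\nu$. Propositions 2.3 and 2.4 show that suitable proportions can always be found among the vectors $\mu(v)$, and these form a set of dimension at most $\tau(W)$. The algorithm searches a fine net in this set. Proposition 2.6 will show that the search cannot get stuck.

**Comment 2.** We have made no attempt to keep the constants small, and we do not claim practical efficiency. When $\tau(W)$ is close to $n$, the bound is worse than $2^n$. Running the algorithm alternately with that of [15] gives the smaller of the two bounds, up to a polynomial factor.

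To describe the algorithm we first normalize the data. Multiply $A,B,W,b$ by a common denominator. Then append a variable $x_{n+1}$ and the equation

$$2x_{n+1}+|x_1|+\dots+|x_{n+1}|=0,$$

and border $W$ by the same row and column as $B$. A solution of the enlarged equation restricts to a solution of (1.1). A matrix satisfying the enlarged form of (3.1) is block triangular with last diagonal entry in $[1,3]$, so it is singular only if its leading block is. The tropical rank grows by at most one, by the deletion argument following its definition.

From now on, therefore, the data are integers and $W$ has no zero column. We keep the symbols $A,B,W,b,n$ for the new data and put $\tau=\tau(W)$.

Let $a$ be the largest modulus of an entry of the data, and let $U=2^L$ be the least power of two with $U\ge(2na)^{n+1}$. For $S=A+BT_d$ with $|d|\le e$, expansion of the determinant and Cramer's rule give

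$$|\det S|\le U,\qquad\text{and}\qquad na\,\|S^{-1}\|\le U\ \text{ if } |\det S|\ge1. \tag{3.2}$$

Note that $\|B\|,\|W\|,\|b\|\le na$. Put

$$\Gamma=16\kappa n^4,\qquad N=180\Gamma^2,\qquad K=(3L+3)N,\qquad \rho=1+\frac1{4K},$$

and let $q,\delta_i,\varphi$ be as in Section 2. Let $P$ be the least integer with $\rho^P\ge4KU^{n+3}$. Finally, put

$$Z=(N+1)^{Kn}(4K+1)^{2P}a^nU,$$

and let $\Theta$ be the least integer with $2^\Theta>2\Gamma q^K\rho^PZ^2$.

The *net* $\mathcal N$ consists of all vectors $\mu_J(v)$ for which $J$ has at most $\tau$ elements and each $v_i$, $i\in J$, is of the form $\rho^p$ with an integer $|p|\le P$. For $\nu\in\mathcal N$ define $f_\nu(x)_j=\varphi(x_j,\nu_j)$, and consider the equation

$$Ax+Bf_\nu(x)=b. \tag{$E_\nu$}$$

For an *index vector* $k\in\{-K,\dots,K\}^n$ put

$$d(k)_j=\delta_{k_j},\qquad s(k)_j=q^{-|k_j|},\qquad S_k=A+BT_{d(k)},\qquad H_k=WT_{s(k)}|S_k^{-1}|,$$

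so that $s(k)=e-|d(k)|$. We say that $k$ is *in accord with* $(x,\nu)$ if $k_j$ is active at $(x_j,\nu_j)$ for every $j$. In that case $f_\nu(x)=T_{d(k)}x-T_\nu|k|$, and $x$ solves $(E_\nu)$ exactly when

$$S_kx=b+BT_\nu|k|. \tag{3.3}$$

The algorithm calls the following subroutine **check**$(k)$. If $|\det S_k|<1$, the whole algorithm stops with the matrix from Proposition 2.2. Otherwise Proposition 2.3 is applied to $S_k$ and $D=WT_{s(k)}$. In case (i) of that proposition we have

$$|Ax|\le WT_{s(k)}|x|+|B|(I-T_{s(k)})|x|\le\max(|B|,W)\,|x|,$$

and the algorithm stops with the matrix from Proposition 2.1. In case (ii) the subroutine returns. By (3.2) we then have $\|H_k\|\le U$, so there is a vector $g_k$ with

$$e\le g_k\le U^ne,\qquad H_kg_k\le2n^3g_k. \tag{3.4}$$

```
function slopeaccord(A, B, b, W, κ)
check(0);
give each ν ∈ 𝒩 with ν ≥ Ue the label (x[ν], k[ν]) = (A⁻¹b, 0);
while some labelled ν ∈ 𝒩 is unscanned
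    mark ν as scanned;
    for each ν' ∈ 𝒩
        y = x[ν];
        repeat Θ times                          % Newton steps
            choose k in accord with (y, ν'); check(k);
            y = (S_k)⁻¹ (b + B T_ν' |k|);
        end
        if y solves (E_ν')
            if ν' has no label
                choose k in accord with (y, ν'); check(k);
                (x[ν'], k[ν']) = (y, k);
            elseif y ≠ x[ν']
                return the matrix of Proposition 2.1
                       for x = y − x[ν'] and D = |B|;
            end
        end
    end
end
choose a labelled ν with ‖ν‖ ≤ 1/(2KU²);  z = sgn x[ν];
if A + BT_z is singular, return S = A + BT_z; end
return x = (A + BT_z)⁻¹ b;
```

FIG. 3.1. *The slope accord algorithm.*

*Proof of Theorem 3.1.* We divide the argument into seven parts, writing $(x^\nu,k^\nu)$ for the label of $\nu$.

*1. Running time.* Since $\rho^{4K}\ge2$, we have $P=O(K(\log K+nL))$. Thus $N$, $K$, $P$, $\log Z$ and $\Theta$ are bounded by a polynomial in $\kappa\ell$, and the net has at most $(n(2P+1))^\tau$ elements. Each ordered pair of its elements is treated at most once. Every Newton iterate is computed from a system (3.3), whose coefficients have bit length polynomial in $\kappa\ell$ regardless of the earlier steps. So each pair costs polynomial time, and the stated bound follows.

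*2. Labels and singular matrices.* A label is never changed. For every labelled $\nu$, the vector $x^\nu$ solves $(E_\nu)$, and $k^\nu$ is in accord with $(x^\nu,\nu)$ and has passed the check. For the initial labels this follows from $\|A^{-1}b\|\le U$ and Proposition 2.5(i).

If $x,y$ are different solutions of the same equation $(E_\nu)$, then

$$|A(y-x)|=|B(f_\nu(y)-f_\nu(x))|\le|B||y-x|,$$

because all slopes of $\varphi$ lie in $[-1,1]$. Hence the use of Proposition 2.1 in the loop is legitimate, and every matrix returned by the algorithm is singular and satisfies (3.1).

In the rest of the proof we assume that the **while** loop has ended without returning a matrix. All labelled vectors have then been scanned.

*3. Convergence of the Newton steps.* Let $\nu$ have the label $(x,k)$, and write $S=S_k$, $d=d(k)$, $s=s(k)$. Suppose that

$$T_s|S^{-1}||B|\,\nu\le\Gamma\nu. \tag{3.5}$$

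We claim that *every $\nu'\in\mathcal N$ with $|\nu'-\nu|\le\nu/K$ is labelled and satisfies $\|k^{\nu'}-k\|\le12\Gamma$.*

Put $\omega=T_s^{-1}\nu$ and $\|u\|_\omega=\max_j|u_j|/\omega_j$. By (3.5) we have $|S^{-1}||B|\nu\le\Gamma\omega$. Since $T_s|u|\le\|u\|_\omega\,\nu$, it follows that

$$|w|\le\frac{T_s|u|}{5\Gamma}\quad\text{implies}\quad\|S^{-1}Bw\|_\omega\le\frac{\|u\|_\omega}5. \tag{3.6}$$

Consider the box $Q=\{y\mid\|y-x\|_\omega\le4\Gamma\}$. If $y\in Q$ and $k'$ is in accord with $(y,\nu')$, then Proposition 2.5(iii) with $R=4\Gamma$, followed by Proposition 2.5(ii), gives

$$\|k'-k\|\le12\Gamma,\qquad|d(k')-d|\le\frac{36\Gamma}N\,s=\frac s{5\Gamma}. \tag{3.7}$$

By (3.6), the matrix $S_{k'}=S(I+S^{-1}BT_{d(k')-d})$ is then nonsingular. Moreover, (3.7) bounds the slopes of the separable piecewise linear map $h(y)=f_{\nu'}(y)-T_dy$ on $Q$, so that

$$|h(y)-h(y')|\le\frac{T_s|y-y'|}{5\Gamma}\qquad(y,y'\in Q). \tag{3.8}$$

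*3.1. Existence of a nearby solution.* The solutions of $(E_{\nu'})$ are the fixed points of $\Psi(y)=S^{-1}(b-Bh(y))$. By (3.6) and (3.8), $\Psi$ has Lipschitz constant $1/5$ on $Q$ in the norm $\|\cdot\|_\omega$. Further,

$$\Psi(x)-x=S^{-1}B\,(f_\nu(x)-f_{\nu'}(x)),\qquad|f_\nu(x)-f_{\nu'}(x)|\le K|\nu-\nu'|\le\nu,$$

hence $\|\Psi(x)-x\|_\omega\le\Gamma$. Thus $\Psi$ maps the closed ball of radius $2\Gamma$ about $x$ into itself, and it has a fixed point $x'$ in this ball.

*3.2. Halving of the error.* Let $y\in Q$ be a Newton iterate, $k'$ the index vector chosen for it, and $y^+$ the next iterate. The equation defining $y^+$ can be written as

$$Sy^++B\big(h(y)+T_{d(k')-d}\,(y^+-y)\big)=b.$$

Subtract $Sx'+Bh(x')=b$ and apply (3.6)–(3.8). This yields

$$\|y^+-x'\|_\omega\le\tfrac15\|y-x'\|_\omega+\tfrac15\|y^+-y\|_\omega\le\tfrac25\|y-x'\|_\omega+\tfrac15\|y^+-x'\|_\omega,$$

that is, $\|y^+-x'\|_\omega\le\frac12\|y-x'\|_\omega$. The iteration starts at $x$, so all iterates stay within $2\Gamma$ of $x'$, and hence in $Q$. Since $\|\omega\|\le q^K\rho^P$, the last iterate $y$ satisfies $\|y-x'\|<Z^{-2}$.

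*3.3. Exactness.* Both $y$ and $x'$ are of the form $S_{k'}^{-1}(b+BT_{\nu'}|k'|)$, possibly with different $k'$. The matrix $(N+1)^KS_{k'}$ is integer, and its determinant has modulus at most $(N+1)^{Kn}U$. The entries of $\nu'$ have a common denominator not exceeding $(4K+1)^{2P}a^n$. By Cramer's rule, the entries of $y$ and $x'$ have denominators at most $Z$. Therefore $y=x'$.

As the algorithm did not stop, $\nu'$ is labelled and $x^{\nu'}=x'\in Q$. The claim now follows from (3.7).

*4. A fixed point problem.* For positive vectors define the metric

$$\operatorname{dist}(\mu,\nu)=\max_j|\log_\rho(\mu_j/\nu_j)|,$$

and let $\mathcal N_r(\mu)=\{\nu\in\mathcal N\mid\operatorname{dist}(\mu,\nu)<r\}$. Put

$$V=[1,U^n]^n,\qquad t_0=\frac1{4KU^{n+2}},\qquad t_1=U^3.$$

For $(t,v)\in[t_0,t_1]\times V$ the entries of $tv$ lie in $[\rho^{-P},\rho^P]$. Apply Proposition 2.4(i) to $tv$ and round its entries down to powers of $\rho$. This shows that $\mathcal N_1(\mu(tv))$ is nonempty.

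Let $g^\nu=g_{k^\nu}$ if $\nu$ is labelled, and $g^\nu=e$ otherwise. Define

$$w_\nu(t,v)=\max\{0,\ 1-\operatorname{dist}(\mu(tv),\nu)\},\qquad F(t,v)=\frac{\sum_{\nu\in\mathcal N}w_\nu(t,v)\,g^\nu}{\sum_{\nu\in\mathcal N}w_\nu(t,v)}.$$

The denominator is positive, so $F$ is continuous, and its values lie in $V$ by (3.4). By Proposition 2.6 there is a connected set $\mathcal C$ of pairs $(t,v)$ with $F(t,v)=v$ which contains pairs with $t=t_0$ and pairs with $t=t_1$.

Call a subset of $\mathcal N$ *coherent* if all its elements are labelled and any two of their index vectors differ by at most $24\Gamma$ in the maximum norm. Call $(t,v)\in\mathcal C$ *reached* if $\mathcal N_1(\mu(tv))$ is coherent.

*5. Propagation.* Let $(t,v)$ be reached, and put $\mu=\mu(tv)$. We prove that *the larger set $\mathcal N_2(\mu)$ is coherent as well.*

Fix $\nu\in\mathcal N_1(\mu)$ and let $k=k^\nu$. Let $k'$ be the index vector of any element of $\mathcal N_1(\mu)$. By coherence and Proposition 2.5(ii),

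$$|d(k)-d(k')|\le\frac{2}{5\Gamma}\,s(k'),$$

and in particular $s(k)\le2s(k')$. The matrix $E=(S_k-S_{k'})S_{k'}^{-1}$ satisfies $|E|\le\frac{2\kappa}{5\Gamma}H_{k'}$, so $|E|g_{k'}\le\frac12g_{k'}$ by (3.4). Consequently $S_k^{-1}=S_{k'}^{-1}\sum_{i\ge0}(-E)^i$, and

$$|S_k^{-1}|\,g_{k'}\le2|S_{k'}^{-1}|\,g_{k'},\qquad H_kg_{k'}\le4H_{k'}g_{k'}\le8n^3g_{k'}.$$

The vector $v=F(t,v)$ is a convex combination of these vectors $g_{k'}$. Hence $H_k(tv)\le8n^3\,tv$. Proposition 2.4(ii) with $X=T_{s(k)}|S_k^{-1}|$ now gives

$$X|B|\nu\le\kappa\rho\,XW\mu\le8\kappa n^4\rho\,\mu\le8\kappa n^4\rho^2\,\nu\le\Gamma\nu,$$

which is (3.5).

Every $\nu'\in\mathcal N_2(\mu)$ has $\operatorname{dist}(\nu,\nu')<3$, so $|\nu'-\nu|\le(\rho^3-1)\nu\le\nu/K$. By part 3, all these $\nu'$ are labelled and their index vectors lie within $12\Gamma$ of $k$. Thus $\mathcal N_2(\mu)$ is coherent.

*6. A small vector is labelled.* Let $(t,v),(t',v')\in\mathcal C$ satisfy $\operatorname{dist}(\mu(tv),\mu(t'v'))<1$. Then $\mathcal N_1(\mu(t'v'))\subseteq\mathcal N_2(\mu(tv))$, and symmetrically. By part 5, one of the two pairs is reached if and only if the other is. So the reached pairs form an open and closed subset of $\mathcal C$.

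For $t=t_1$, every $\nu\in\mathcal N_1(\mu(tv))$ satisfies $\nu\ge\frac{U^3}{2a}e\ge Ue$ and therefore carries the initial label. Such a pair is reached, and by connectedness all of $\mathcal C$ is reached. For $t=t_0$ we have $\|\mu(tv)\|\le t_0U^n$, so we obtain a labelled $\nu$ with

$$\|\nu\|\le2t_0U^n=\frac1{2KU^2}.$$

The choice made after the **while** loop is thus possible.

*7. Rounding.* Let $\nu$ be the chosen vector, $x=x^\nu$ and $z=\operatorname{sgn}x$. Assume that the integer matrix $A+BT_z$ is nonsingular, and put $\hat x=(A+BT_z)^{-1}b$. From (3.2) and (3.3) we get $\|x\|\le U(1+K\|\nu\|)\le2U$. Equation $(E_\nu)$ can be written as

$$(A+BT_z)x=b+B(|x|-f_\nu(x)).$$

Since $q^N\ge2$, we have $q^{-K}\le1/(8U^3)$. Hence (3.2) and Proposition 2.5(i) give

$$\|x-\hat x\|\le U\,(2Uq^{-K}+K\|\nu\|)\le\frac3{4U}.$$

As $z_jx_j\ge0$, it follows that $z_j\hat x_j>-1/U$ for every $j$. By Cramer's rule, a nonzero entry of $\hat x$ has modulus at least $1/U$. Therefore $T_z\hat x=|\hat x|$, and $\hat x$ solves (1.1). $\square$

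## 4. Consequences

We first express the result in terms of $B$ only. For $B\ne0$, let $\operatorname{tri}(B)$ be the largest order of a submatrix which becomes triangular with nonzero diagonal after permuting its rows and columns. Let $\kappa(B)$ be the ratio of the largest to the smallest nonzero modulus of an entry of $B$, rounded up. In this section $\ell$ is the bit length of $(A,B,b)$.

COROLLARY 4.1. *For all rational $A$, $B\ne0$ and $b$, a solution of (1.1) or a singular matrix satisfying (1.2) can be found in $(\kappa(B)\,\ell)^{O(\operatorname{tri}(B))}$ bit operations. If $[A-|B|,A+|B|]$ is regular, the unique solution of (1.1) is found within this time.*

*Proof.* Obtain $W$ from $B$ by replacing every nonzero entry with the smallest nonzero modulus. Then $W\le|B|\le\kappa(B)W$. In a square submatrix of $W$ all nonzero permutation products are equal. If there is only one, move it to the main diagonal. The digraph of the nonzero off-diagonal entries is then acyclic, so the submatrix can be permuted to triangular form. Hence $\tau(W)\le\operatorname{tri}(B)$, and Theorem 3.1 applies. Under regularity no singular matrix can be returned, and the solution is unique by [14, Proposition 4.2]. $\square$

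COROLLARY 4.2. *Consider rational data with $B\neq0$ and with $\kappa(B)$ bounded by a fixed polynomial in $\ell$.*

(i) *If every column of $B$, or every row of $B$, has at most $c$ zeros, the time in Corollary 4.1 is $\ell^{O(c+1)}$.*

(ii) *Let the entries of $B$ vanish independently, each with probability at most a fixed $p<1$. With probability tending to one as $n\to\infty$, the time is $\ell^{O(\log n)}$ simultaneously for all $A$ and $b$.*

*Proof.* A triangular matrix of order $r$ has a row and a column with $r-1$ zeros, which proves (i). In (ii), the probability that $\operatorname{tri}(B)\ge r$ is at most $n^{2r}p^{r(r-1)/2}$. This is at most $n^{-r}$ as soon as $p^{(r-1)/2}\le n^{-3}$, which holds for some $r=O(\log n)$. $\square$

For arbitrary $B$ we obtain polynomial time at the price of enlarging the small radii in (1.2). The solution, if one is returned, is still exact.

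COROLLARY 4.3. *Let $A$, $B\ne0$ and $b$ be rational, let $\beta=\max_{i,j}|B_{ij}|$, and let $\kappa$ be a positive integer. In time polynomial in $\ell$ and $\kappa$ one can find a solution of (1.1) or a singular matrix $S$ with $|S_{ij}-A_{ij}|\le\max(|B_{ij}|,\beta/\kappa)$ for all $i,j$.*

*Proof.* Apply Theorem 3.1 to $W=(\beta/\kappa)ee^T$, which has tropical rank one. $\square$

## 5. The role of the two parameters

A $P$-matrix is a square matrix all of whose principal minors are positive. The $P$-LCP of order $r$ asks, for a rational $P$-matrix $M$ of order $r$ and $c\in\mathbb Q^r$, for the unique pair $u,w\ge0$ with $w=Mu+c$ and $u^Tw=0$. The following result shows that every large triangular submatrix of $B$ carries the full difficulty of this problem.

THEOREM 5.1. *Let a rational matrix $B$ be given together with a triangular submatrix of order $r$ with nonzero diagonal. From any $P$-LCP of order $r$ one can construct in polynomial time $A$ and $b$ such that $[A-|B|,A+|B|]$ is regular and the solution of the $P$-LCP is obtained in polynomial time from that of (1.1).*

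*Proof.* Multiplying $M$ and $c$ by a positive number, we may assume that $\|M\|<1$. The usual substitution $u=|y|+y$, $w=|y|-y$ turns the problem into

$$Cy+|y|=h,\qquad C=(M-I)^{-1}(M+I),\qquad h=-(M-I)^{-1}c. \tag{5.1}$$

Denote its solution by $y^*$. For $|d|\le e$ we have $(M-I)(C+T_d)=M(I+T_d)+I-T_d$. The determinant of this matrix equals

$$\sum_{J\subseteq\{1,\dots,r\}}\det M_{JJ}\prod_{j\in J}(1+d_j)\prod_{j\notin J}(1-d_j),$$

which is at least $2^r$ times the least principal minor of $M$, the empty minor being one. By Cramer's rule we can therefore compute an integer $\beta\ge1$ of polynomial bit length such that $\|h\|\le\beta$, $\|(C+T_d)^{-1}\|\le\beta$ for all $|d|\le e$, and every nonzero entry of $y^*$ has modulus at least $1/\beta$.

After permutations, the leading $r\times r$ block of $B$ is lower triangular with nonzero diagonal. For $0<\varepsilon<1$ put

$$p_i=\varepsilon^i/B_{ii},\quad\lambda_i=\varepsilon^{-i}\quad(i\le r),\qquad p_i=\varepsilon^{r+1},\quad\lambda_i=1\quad(i>r).$$

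Then $B'=T_pBT_\lambda=\operatorname{diag}(I_r,0)+E$, where

$$\|E\|\le\varepsilon\,\|B\|\max(1,|B_{11}|^{-1},\dots,|B_{rr}|^{-1}).$$

Choose $\varepsilon$ of polynomial bit length so that $\|E\|\le1/(4\beta^4)$. Put $A'=\operatorname{diag}(C,I_{n-r})$, let $b'$ be $h$ padded with zeros, and set $A=T_p^{-1}A'T_\lambda^{-1}$ and $b=T_p^{-1}b'$. The substitution $x=T_\lambda x'$ turns (1.1) into $A'x'+B'|x'|=b'$, and the scaling does not affect regularity.

Every matrix in $[A'-|B'|,A'+|B'|]$ has the form $\operatorname{diag}(C+T_d,I_{n-r})+E'$ with $|d|\le e$ and $|E'|\le|E|$. It is thus nonsingular, and its inverse has norm at most $2\beta$. This proves regularity and gives $\|x'\|\le2\beta^2$ for the solution $x'$.

Let $y$ consist of the first $r$ entries of $x'$. It satisfies (5.1) up to a residual of norm at most $2\beta^2\|E\|$. Since $|y|-|y^*|=T_d(y-y^*)$ for some $|d|\le e$, we obtain

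$$\|y-y^*\|\le2\beta^3\|E\|<1/\beta.$$

Hence $z=\operatorname{sgn}y$ satisfies $T_zy^*=|y^*|$, and $y^*=(C+T_z)^{-1}h$. $\square$

Consider now families of matrices $B$ with polynomially bounded integer entries. If $\operatorname{tri}(B)$ is bounded on the family, Corollary 4.1 gives a polynomial algorithm. If instead one can construct, in time polynomial in $r$, a member of the family together with a triangular submatrix of order $r$ with nonzero diagonal, then a polynomial algorithm for that family would solve $P$-LCP in polynomial time.

The proof of Theorem 5.1 also applies with $r=n$, $A=C$ and $B=I+\varepsilon(ee^T-I)$, without any scaling. This matrix has $\operatorname{tri}(B)=1$. So even for $\operatorname{tri}(B)=1$, a bound polynomial in $\ell$ and $\log\kappa(B)$ would solve $P$-LCP in polynomial time.
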